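# On the Intrinsic Dimension of Data in Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Takhanov (2026) attached an effective dimension $d_K$ to a kernel and a domain. He asked how it behaves on fractals, and on which domains ReLU networks generalize well. We study norm-bounded two-layer ReLU$^k$ networks on an arbitrary compact set $\Omega\subset\mathbb R^d$. Let $d_*$ be the largest effective dimension of the kernels obtained by varying the law of the hidden weights. We prove that the minimax excess risk has exponent exactly $\frac{2+d_*}{2+2d_*}$, and that approximation by $m$ neurons has exponent exactly $\frac12+\frac1{d_*}$.

Our main results are sharp geometric bounds on $d_*$. If $\Omega$ has Minkowski dimension $s$, then
$$\frac{2s}{2k+1}\le d_*\le\Big(\frac ks+\frac1{2d}\Big)^{-1}.$$
For integer $s\le d/2$, the upper bound is attained by a $C^1$ manifold with its uniform measure. The ambient dimension therefore remains in the optimal exponent even under the manifold hypothesis. In this range we find the worst-case exponent for every Hölder smoothness of the manifold. ReLU networks have the $s$-dimensional rate $n^{-\frac{s+3}{2s+3}}$, up to logarithms, on all $C^r$ manifolds if and only if $r\ge\frac32$.

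Fixed invariant kernels behave differently. For the Laplace kernel and the ReLU neural tangent kernel, the effective and metric dimensions agree on every compact set. This disproves the conjectured gap on fractals.

## 1 Introduction

Data in $\mathbb R^d$ are often modelled as lying on a set of small dimension $s$. One then expects learning to proceed at the same rate as in $\mathbb R^s$. For Hölder targets this is a theorem, both for kernel methods (Hamm and Steinwart, 2021) and for deep networks (Schmidt-Hieber, 2019; Nakada and Imaizumi, 2020).

Takhanov (2026) measured the support $\Omega$ of the data through a kernel $K$ in two ways. Covering numbers give a metric dimension $d_\varrho$, and Kolmogorov widths give an effective dimension $d_K\le d_\varrho$. He bounded the excess risk of constrained kernel ridge regression by $n^{-\frac{2+d_K}{2+2d_K}+\varepsilon}$. For the Laplace kernel he proved $d_K=d_\varrho$ on regular domains and, from experiments, conjectured $d_K<d_\varrho$ on fractals. He proposed this gap as a way to identify the domains on which ReLU networks generalize well.

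We show that the gap does not exist. These kernels, and the kernel of a randomly initialized network, see only the Minkowski dimension of $\Omega$. The shape of the domain does matter once the hidden layer is learned. A two-layer network can choose among many kernels, and we prove that it is exactly as hard to learn as the most complex of them. We then determine how complex that kernel can be. The answer involves the dimension of $\Omega$, its smoothness, and the ambient dimension.

The *organization* is as follows. Section 2 defines the dimensions and states the geometric results. Section 3 expresses $d_*$ through eigenvalues, and Section 4 derives the rates of estimation and approximation. Section 5 proves the upper bounds on widths, and Section 6 constructs the extremal domains. The remaining proofs are in the Appendix.

**Related work.** On a full-dimensional ball, Siegel and Xu (2024) found the metric entropy and approximation rate of norm-bounded ReLU$^k$ networks. Uniform approximation is treated by Matoušek (1996), Bach (2017) and Siegel (2023). The regression rate $n^{-\frac{d+3}{2d+3}}$ is due to Parhi and Nowak (2023); see also Yang and Zhou (2023). These exponents correspond to $s=d$ below. Mhaskar and Mao (2023) give upper bounds for general shallow networks under covering assumptions. In our notation, the full-dimensional theory and the inequality $d_K\le d_\varrho$ give $d_*\le\min\{s,\frac{2d}{2k+1}\}$. Our bound is strictly smaller whenever $0<s<d$, and it is optimal.

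That the network class is a union of RKHS balls is known from Bach (2017) and E, Ma and Wu (2022). Wu and Long (2022) bounded its widths from below by the eigenvalues of these kernels, with matching upper bounds for the uniform measure on a sphere. The gain of $\frac12$ in the exponent on passing to a convex hull is classical (Carl, Kyrezi and Pajor, 1999).

For the Laplace kernel alone, the absence of a gap can also be derived from eigenvalue bounds of the type proved by Narcowich and Ward (1991). It parallels the small deviation estimates of Lifshits, Linde and Shi (2006). Our comparison theorem uses only invariance.

**Notations.** We write $f\ll g$ if $f\le Cg$, and $f\asymp g$ if $f\ll g\ll f$. We write $f(n)\lessapprox g(n)$ if $f(n)\ll g(n)\log^Cn$ for $n\ge2$, and $f\approx g$ if $f\lessapprox g\lessapprox f$. Constants may depend on $d$, $k$, $\Omega$ and the exponents, but not on $n$ or on the measures involved. For a sequence $u\ge0$ put
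$$\dim u=\inf\{\alpha>0: u(n)\ll n^{-1/\alpha}\}.$$
The Euclidean covering number of $\Omega$ is $\mathcal N(\delta,\Omega)$, and $d_M$ is its Euclidean upper Minkowski dimension. Manifolds may have a boundary.

## 2 Effective dimensions of fixed and learned kernels

Let $\Omega\subset\mathbb R^d$ be compact and nonempty. Let $K$ be a continuous positive semidefinite kernel with RKHS $\mathcal H_K$, and put $\varrho(x,y)=\|K(x,\cdot)-K(y,\cdot)\|_{\mathcal H_K}$. The upper Minkowski dimension of $(\Omega,\varrho)$ is denoted by $d_\varrho$. The effective dimension is $d_K=\dim w_K$, where
$$w_K(n)=\inf_{\dim L\le n}\ \sup_{x\in\Omega}\ \operatorname{dist}\big(K(x,\cdot),L\big)$$
and $L$ ranges over subspaces of $\mathcal H_K$. Equivalently,
$$d_K=\limsup_{\varepsilon\to0}\frac{\log n_\Omega(\varepsilon)}{\log(1/\varepsilon)},\qquad n_\Omega(\varepsilon)=\min\{n\ge1:w_K(n)<\varepsilon\}.$$

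For an invariant kernel, the gap between the two dimensions is largest on a regular domain.

**Theorem 1.** *Let $Q$ be a ball and $K$ a translation-invariant kernel on $\mathbb R^d$, or let $Q=\mathbb S^{d-1}$ and $K$ be rotation-invariant. Let $d_\varrho(Q)<\infty$, and let $\Omega\subseteq Q$ be compact. If at least one of the upper limits defining $d_K(Q)$ and $d_\varrho(\Omega)$ is a limit, then*
$$d_\varrho(\Omega)-d_K(\Omega)\le d_\varrho(Q)-d_K(Q).$$

The Laplace kernel on a ball and the ReLU neural tangent kernel on a sphere both satisfy $w_K(n)\asymp n^{-1/d_\varrho(Q)}$ and $\varrho(x,y)\asymp\|x-y\|^{1/2}$ (Takhanov, 2026, proof of Theorem 2 and Table 1; Geifman et al., 2020). Hence they have $d_K=d_\varrho=2d_M$ on **every** compact subset. The gaps that Takhanov measured on fractals, using $n\le300$, do not persist asymptotically.

We now let the kernel vary. Fix an integer $k\ge1$ and put $\sigma(z)=\max(0,z)^k$. For $\theta=(\omega,b)$ in the closed unit ball $\Theta\subset\mathbb R^{d+1}$, let
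$$\ell_\theta(x)=\omega^\top x+b,\qquad \phi_\theta(x)=\sigma(\ell_\theta(x)).$$
The networks with $m$ neurons and norm at most one form the class
$$\mathcal F_m=\Big\{\sum_{i=1}^mc_i\phi_{\theta_i}:\ \sum_i|c_i|\le1,\ \theta_i\in\Theta\Big\}.$$
Let $\mathcal F$ be the closure of $\bigcup_m\mathcal F_m$ in $C(\Omega)$. For $k=1$, the constraint is equivalent to a bound on the sum of squares of all parameters, as in weight decay.

Each probability measure $\pi$ on $\Theta$ gives a kernel
$$K_\pi(x,y)=\int\phi_\theta(x)\phi_\theta(y)\,d\pi(\theta).$$
The uniform measure $\pi_0$ gives, up to a constant factor, the Gaussian process kernel of a network with standard Gaussian weights.

**Definition 1.** The *learned dimension* of $\Omega$ is $d_*=\sup_\pi d_{K_\pi}$. We also put $W(n)=\sup_\pi w_{K_\pi}(n)$.

**Theorem 2.** *Let $\Omega\subset\mathbb R^d$ be compact with $d_M>0$.*

*(a) We have*
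$$\frac{2d_M}{2k+1}=d_{K_{\pi_0}}\le d_*\le\Big(\frac k{d_M}+\frac1{2d}\Big)^{-1}.$$
*If $\mathcal N(\delta,\Omega)\ll\delta^{-s}$, then $W(n)\lessapprox n^{-\frac ks-\frac1{2d}}$.*

*(b) For every real $s\in(0,d)$, some compact set has $\mathcal N(\delta,\Omega)\asymp\delta^{-s}$ and $W(n)\approx n^{-\frac ks-\frac1{2d}}$.*

*(c) If $d=1$, the upper bound on $d_*$ is an equality for every $\Omega$.*

Smoothness interpolates between the two ends of (a). Let $1\le s<d$ be integers and let $\beta\in[0,1]$. A map is $C^{1+\beta}$ if its derivative is continuous and $\beta$-Hölder. Call $\Omega$ an *$(s,\beta)$-set* if it is covered by finitely many $C^{1+\beta}$ images of $[0,1]^s$. Compact $s$-dimensional $C^{1+\beta}$ submanifolds are examples. Define $d_\beta$ by
$$\frac1{d_\beta}=\frac ks+\frac{\vartheta}{2s}+\frac{1-\vartheta}{2d},\qquad\vartheta=\min\{1,2k\beta\}.\tag{1}$$

**Theorem 3.** *(a) Every $(s,\beta)$-set satisfies $W(n)\lessapprox n^{-1/d_\beta}$.*

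*(b) Some $(s,\beta)$-set satisfies $W(n)\approx n^{-1/d_\beta}$. If $d\ge2s$, it can be taken to be the graph of a $C^{1+\beta}$ map $[0,1]^s\to\mathbb R^{d-s}$.*

*(c) Every compact $s$-dimensional submanifold of class $C^{1+\frac1{2k}}$ satisfies $W(n)\approx n^{-\frac{2k+1}{2s}}$.*

Thus, for $d\ge2s$ and $r\ge1$, all $s$-dimensional $C^r$ manifolds have the same learned dimension as a flat cube if and only if $r\ge1+\frac1{2k}$. Table 1 shows the ReLU case.

| Domain | $d_{K_{\pi_0}}$ | $d_*$ | Risk exponent |
|---|---|---|---|
| Ball in $\mathbb R^d$ (known) | $\frac{2d}3$ | $\frac{2d}3$ | $\frac{d+3}{2d+3}$ |
| Any $C^{3/2}$ manifold of dimension $s$ | $\frac{2s}3$ | $\frac{2s}3$ | $\frac{s+3}{2s+3}$ |
| Worst set of dimension $s$, or worst $C^1$ manifold if $d\ge2s$ | $\frac{2s}3$ | $\frac{2sd}{2d+s}$ | $\frac{sd+2d+s}{2sd+2d+s}$ |
| Worst $C^1$ curve | $\frac23$ | $\frac{2d}{2d+1}$ | $\frac{3d+1}{4d+1}$ |
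| Middle-thirds Cantor set | $0.421$ | $0.480$ | $0.838$ |

*Table 1: Dimensions and minimax exponents (from Theorem 4) for $k=1$.*

## 3 Widths and eigenvalues of learned kernels

For a probability measure $\mu$ on $\Omega$, let $\lambda_1(\mu,\pi)\ge\lambda_2(\mu,\pi)\ge\cdots$ be the eigenvalues of the integral operator $\mathrm O_{K_\pi,\mu}$ on $L_2(\mu)$. This operator equals $SS^*$, where
$$S:L_2(\pi)\to L_2(\mu),\qquad Sg=\int\phi_\theta\,g(\theta)\,d\pi(\theta).$$
Put
$$\Lambda(n)=\sup_{\mu,\pi}\lambda_n(\mu,\pi),\qquad\tau(n)^2=\sup_{\mu,\pi}\sum_{i>n}\lambda_i(\mu,\pi).$$
We also need the widths of the set of neurons,
$$V(n)=\sup_\mu\ \inf_{\dim L\le n}\ \sup_{\theta\in\Theta}\ \operatorname{dist}_{L_2(\mu)}(\phi_\theta,L).$$

**Lemma 1.** *The supremum defining $d_*$ is attained, and*
$$d_*=\dim W=\dim V=\dim\tau=\dim\sqrt{n\Lambda(n)}.$$
*If one of these four sequences is $\lessapprox n^{-1/\alpha}$, then all are. The same holds for $\approx n^{-1/\alpha}$.*

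*Proof.* We use the inequality of Ismagilov (1968), and a converse obtained from the semidefinite relaxation of widths (compare Varadarajan et al., 2007).

Let $(\xi_z)$ be a continuous family of vectors in a Hilbert space, indexed by a compact metric space, with Kolmogorov widths $w(n)$. Let $\mathcal P$ be the convex set of operators $0\preceq P\preceq I$ with $\operatorname{tr}P\le n$. For a probability measure $\nu$, Ky Fan's principle gives
$$t(\nu):=\sum_{i>n}\lambda_i\Big(\int\xi_z\otimes\xi_z\,d\nu\Big)=\inf_{P\in\mathcal P}\int\langle(I-P)\xi_z,\xi_z\rangle\,d\nu\le w(n)^2.\tag{2}$$
The probability measures form a weakly compact convex set. The minimax theorem therefore gives
$$\sup_\nu t(\nu)=\inf_{P\in\mathcal P}\sup_z\langle(I-P)\xi_z,\xi_z\rangle.$$
For $P\in\mathcal P$, the projection $\Pi$ onto the eigenvectors with eigenvalue above $\frac12$ has rank at most $2n$, and $I-\Pi\preceq2(I-P)$. Hence $w(2n)^2\le2\sup_\nu t(\nu)$.

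Apply this to the family $\phi_\theta\in L_2(\mu)$. Apply it also to the family $(\theta\mapsto\phi_\theta(x))\in L_2(\pi)$, indexed by $x$, whose Gram kernel is $K_\pi$. The covariance operators are $SS^*$ and $S^*S$, so
$$\tau(n)\le\min\{V(n),W(n)\},\qquad\max\{V(2n),W(2n)\}\le\sqrt2\,\tau(n).$$
Also $n\Lambda(2n)\le\tau(n)^2\le\sum_{i>n}\Lambda(i)$.

These inequalities give all the comparisons except a lower bound on $\Lambda$ when $\tau(n)\approx n^{-1/\alpha}$. In that case, choose $n\le n'\lessapprox n$ with $\tau(n')^2\le\frac12\tau(n)^2$, and use $\tau(n)^2\le n'\Lambda(n)+\tau(n')^2$.

Finally, choose $\pi_j$ with $w_{K_{\pi_j}}(2^j)\ge\frac12W(2^j)$, and put $\pi_*=\sum_{j\ge1}\frac{\pi_j}{j(j+1)}$. The identity map $L_2(\pi_*)\to L_2(\pi_j)$ has norm at most $j+1$, so $w_{K_{\pi_*}}(2^j)\ge W(2^j)/(2j+2)$. By monotonicity, $d_{K_{\pi_*}}\ge\dim W\ge d_*$. ∎

## 4 Applications to ERM and approximation

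Let $\mathcal E(f)=\mathbb E(f(X)-Y)^2$. The minimax excess risk from $n$ independent samples is
$$\mathcal R(n)=\inf_{\hat f}\ \sup_P\ \mathbb E\Big[\mathcal E(\hat f)-\min_{f\in\mathcal F}\mathcal E(f)\Big].$$
Here $P$ ranges over the laws of $(X,Y)$ on $\Omega\times[-1,1]$, and $\hat f$ over all estimators. The error of approximation by $m$ neurons is
$$\mathcal A(m)=\sup_\mu\ \sup_{f\in\mathcal F}\ \inf_{g\in\mathcal F_m}\|f-g\|_{L_2(\mu)}.$$

**Theorem 4.** *For every compact $\Omega$ with $d_M>0$,*
$$\limsup_{n\to\infty}\frac{\log\mathcal R(n)}{\log n}=-\frac{2+d_*}{2+2d_*},\qquad\limsup_{m\to\infty}\frac{\log\mathcal A(m)}{\log m}=-\frac12-\frac1{d_*}.$$
*If $W(n)\approx n^{-1/d_*}$, then*
$$\mathcal R(n)\approx n^{-\frac{2+d_*}{2+2d_*}},\qquad\mathcal A(m)\approx m^{-\frac12-\frac1{d_*}}.$$
*Empirical risk minimization (ERM) over $\mathcal F$ attains the upper bounds on the risk.*

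**Remark 1.** ERM uses no knowledge of $\Omega$, and the upper bounds hold for every input distribution. For the graphs in Theorem 3(b), the lower bounds hold even when $\mu$ is the normalized surface measure and is known to the learner. This follows from (5) below.

## 5 Upper bounds on the widths

A neuron is a polynomial away from one hyperplane. We split it into pieces supported on slabs around that hyperplane. Each piece is smooth on the scale of its slab, so it is nearly a polynomial on any set contained in a constant multiple of that slab. We need a small stock of such sets that serves all slabs at once.

**Definition 2.** Let $\nu$ be a finite measure. A family of Borel sets *$(R,\varepsilon)$-captures* a function $f$ if it contains pairwise disjoint sets $P_1,\dots,P_l$ such that $|f|\le R$ on each $P_i$ and
$$\nu\Big(\{|f|\le1\}\setminus\bigcup_iP_i\Big)\le\varepsilon.$$

The next lemma is the key step. It plays the role of the partition theorem of Matoušek (1992), but it allows an infinite-dimensional family of curved slabs.

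**Lemma 2.** *For each integer $s\ge0$ there are constants $C_s,R_s$ with the following property. Let $\nu$ be a finite Borel measure on $[0,1]^s$ with total mass $|\nu|$. Let $H\ge1$ be an integer and let $\Gamma\ge2$. Then a single family of at most $C_s(H\log\Gamma)^s$ sets $(R_s,s|\nu|/H)$-captures every function*
$$f=A+g,\qquad A\text{ affine},\quad\|\nabla A\|_\infty\le\Gamma,\quad g\text{ $H$-Lipschitz}.$$

*Proof.* We use induction on $s$. For $s=0$, take the one-point set and $R_0=1$. Let $s\ge1$, and extend each $g$ to $\mathbb R^s$ with the same Lipschitz constant.

If $\|\nabla A\|_\infty<2H$, then $f$ has bounded oscillation on cubes of side $1/H$. A partition into $H^s$ such cubes captures all these functions with zero error.

Sort the remaining functions into $O(\log\Gamma)$ groups. A group is specified by an index $i$ with $|\partial_iA|=\|\nabla A\|_\infty$ and a number $G\in\{2H,4H,8H,\dots\}$ with $G\le|\partial_iA|<2G$. It suffices to capture one group with $H\cdot C_{s-1}(H\log\Gamma)^{s-1}$ sets. Assume $i=s$, and write $u=(v,u_s)$.

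*Removing heavy slabs.* Choose $f_1,f_2,\dots$ from the group for as long as the set
$$E_j=\{u\in[0,1]^s:|f_j(u)|\le1\}\setminus(E_1\cup\dots\cup E_{j-1})$$
can be made to have mass greater than $|\nu|/H$. The process stops after fewer than $H$ steps. Every $f$ in the group then satisfies
$$\nu\Big(\{|f|\le1\}\setminus\bigcup_jE_j\Big)\le|\nu|/H.\tag{3}$$

*Lowering the dimension on $E_j$.* Each function in the group is strictly monotone in $u_s$, with difference quotients between $G/2$ and $5G/2$ in absolute value. It is also $O(G)$-Lipschitz in $v$. So the zero set of $f_j=A_j+g_j$ is a graph $u_s=\gamma(v)$, and the Lipschitz constant of $\gamma$ depends only on $s$.

For $f=A+g$ in the group, put $c=\partial_sA/\partial_sA_j$, so that $|c|\le2$. The function $A-cA_j$ does not depend on $u_s$. Since $f_j$ vanishes on the graph,
$$f(v,\gamma(v))=(A-cA_j)(v)+(g-cg_j)(v,\gamma(v)).$$
The first term is affine, with partial derivatives at most $3\Gamma$ in absolute value. The second is $O(H)$-Lipschitz. Hence there is a constant $D\ge6$, depending only on $s$, such that
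$$\tilde f(v)=f(v,\gamma(v))/D$$
satisfies the hypotheses in dimension $s-1$ with the same $H$ and $\Gamma$. On $E_j$ we have $|u_s-\gamma(v)|\le2/G$, and therefore
$$|f(u)-D\tilde f(v)|\le5.$$

Apply the induction hypothesis to the image of $\nu|_{E_j}$ under $u\mapsto v$. Replace each resulting set $P$ by $\{u\in E_j:v\in P\}$. On $E_j$, the bound $|f|\le1$ implies $|\tilde f|\le1$, and $|\tilde f|\le R_{s-1}$ implies $|f|\le DR_{s-1}+5$. So these sets capture $f$ on $E_j$ with error at most $(s-1)\nu(E_j)/H$.

The sets $E_j$ are disjoint. Summing over $j$ and adding (3) gives total error at most $s|\nu|/H$. ∎

*Proof of the upper bounds in Theorems 2(a) and 3(a).* Suppose $\mathcal N(\delta,\Omega)\ll\delta^{-s}$, as holds in particular for $(s,\beta)$-sets. For Theorem 2, put $\beta=\vartheta=0$ in (1) and allow $s$ to be real. By Lemma 1 it suffices to prove $V(n)\lessapprox n^{-1/d_\beta}$. The bound on $d_*$ in Theorem 2(a) then follows by letting $s$ decrease to $d_M$.

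Fix $\mu$ and $n$, and put $h=n^{-1/s}$ and $\eta=n^{-1/d_\beta}$.

*Step 1: decomposition into scales.* Fix an even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $[-1,1]$, and satisfies $\|\chi^{(j)}\|_\infty\le C^{j+1}(j!)^2$ for all $j$. This is a standard Gevrey cutoff. The function $\psi(z)=\sigma(z)(\chi(z)-\chi(2z))$ obeys derivative bounds of the same form. It is supported in $[\frac14,1]$, and $|\psi|\le1$. Telescoping gives
$$\phi_\theta=\sum_{t\in2^{\mathbb Z},\ t\le t_0}t^k\,\psi(\ell_\theta/t)\quad\text{on }\Omega,$$
where $t_0$ depends only on $\Omega$. The terms with $t<\eta$ sum to $O(\eta)$, and we discard them. This leaves $O(\log n)$ scales.

*Step 2: from sets to subspaces.* Fix $R$. By Jackson's theorem, for $N\ge2j$ some polynomial of degree $N$ approximates $\psi$ on $[-R,R]$ within $(CR/N)^j\|\psi^{(j)}\|_\infty$. Take $j\asymp\log n$, and let $N$ be a large multiple of $j^2$. We obtain a polynomial $q$ of degree $N=O(\log^2n)$ with $|q-\psi|\le\eta$ on $[-R,R]$.

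Suppose that a family $\mathcal C_t$ of subsets of $\Omega$ $(R,\varepsilon_t)$-captures $\ell_\theta/t$ for every $\theta$, with respect to $\mu$. Let $L_t$ be spanned by the polynomials in $x$ of degree at most $N$, multiplied by indicators of members of $\mathcal C_t$. Then $\dim L_t\ll|\mathcal C_t|\log^{2d}n$. The approximant $\sum_i\mathbf 1_{P_i}\,q(\ell_\theta/t)$ shows that
$$\operatorname{dist}_{L_2(\mu)}\big(\psi(\ell_\theta/t),L_t\big)\le\sqrt{\varepsilon_t}+\eta.$$

*Step 3: three families.* Each of the following has size $\lessapprox n$ and a bounded $R$.

(i) For $t\ge h$, partition $\Omega$ into $O(n)$ sets of diameter at most $h$. This gives $\varepsilon_t=0$.

(ii) For any retained $t$, apply Lemma 2 in dimension $d$ to a rescaled cube containing $\Omega$. Take $g=0$, $H=\lceil n^{1/d}\rceil$ and $\Gamma\asymp1/\eta$. This gives $\varepsilon_t\ll n^{-1/d}$.

(iii) Let $\Omega$ be an $(s,\beta)$-set with $\beta>0$, and let $t<h$. Put $p=(t/h)^{1/\beta}$. We claim that $\varepsilon_t\ll h/p$ is achievable. If $p<h$, the empty family suffices, so assume $p\ge h$.

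Split $\Omega$ into finitely many Borel pieces, each contained in one image $\Phi([0,1]^s)$. On each piece choose a Borel right inverse of $\Phi$, for example the lexicographically least preimage. Use it to transfer $\mu$ to $[0,1]^s$ and to pull sets back to $\Omega$.

Partition $[0,1]^s$ into $\lceil1/p\rceil^s$ equal cubes, and rescale each to unit size. On each cube, Taylor's formula writes $\ell_\theta\circ\Phi/t$ as an affine function with gradient $O(1/\eta)$, plus a remainder with Lipschitz constant
$$O(p^{1+\beta}/t)=O(p/h).$$
Apply Lemma 2 on each cube with $H\asymp p/h$. The total number of sets is $\lessapprox p^{-s}(p/h)^s=n$. The masses of the cubes sum to at most one, so the total error is $O(h/p)$.

*Step 4: summation.* For $t<h$, use the better of (ii) and (iii). A minimum is at most a weighted geometric mean, and $\vartheta/\beta\le2k$. Hence
$$t^{2k}\varepsilon_t\ll t^{2k}\big(h\,(h/t)^{1/\beta}\big)^{\vartheta}\,n^{-\frac{1-\vartheta}d}\le h^{2k+\vartheta}\,n^{-\frac{1-\vartheta}d}=\eta^2.$$
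For $\beta=0$, the same bound follows from (ii) alone. The space $\sum_tL_t$ therefore has dimension $\lessapprox n$ and approximates every neuron within $O(\eta\log n)$. All constants are independent of $\mu$, so $V(n)\lessapprox n^{-1/d_\beta}$. ∎

## 6 Extremal domains

A network can stretch some directions of the input by $1/a$ at a cost of $a^{-k}$ in norm. A thin wrinkled manifold, once stretched, may fill a $d$-dimensional cube up to a fine resolution. The next lemma turns this into an eigenvalue bound. It is proved in Appendix B.

**Lemma 3.** *Let $a,\delta\in(0,1]$, and let $Tx=Bx+b_0$ be an affine map of $\mathbb R^d$ with $\|B\|+\|b_0\|\le1/a$. Let $y_1,\dots,y_n$ have norm at most $\rho$ and pairwise distances at least $4\delta$. Suppose that $\mu\{x:\|Tx-y_i\|\le\delta\}\ge\kappa$ for each $i$. Then for some $\pi$,*
$$\lambda_n(\mu,\pi)\ge c(d,k,\rho)\,\kappa\,a^{2k}\delta^{2k+1}.$$
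*If $T$ is the identity, one can take $\pi=\pi_0$.*

*Proof of the lower bounds in Theorems 2(a) and 3(c).* Let $\mu$ be uniform on a maximal $4\delta$-separated subset of $\Omega$, which has $n\ge\mathcal N(4\delta,\Omega)$ points. Lemma 3 and (2) give
$$w_{K_{\pi_0}}(\lfloor n/2\rfloor)^2\ge\tfrac n2\lambda_n(\mu,\pi_0)\gg\delta^{2k+1}.\tag{4}$$
Hence $d_{K_{\pi_0}}\ge2d_M/(2k+1)$. The reverse inequality is in Appendix C.

For an $s$-dimensional manifold, $n\gg\delta^{-s}$, so (4) gives $W(n)\gg n^{-\frac{2k+1}{2s}}$. Together with Theorem 3(a), this proves Theorem 3(c). ∎

*Proof of Theorem 2(b).* Put $n_j=2^{jd}$, $a_j=n_j^{1/d-1/s}$ and $Z_j=2^{-j}\{1,\dots,2^j\}^d$. Define
$$\Omega=\{0\}\cup\bigcup_{j\ge1}a_jZ_j.$$
The grid $a_jZ_j$ has $n_j$ points and spacing $n_j^{-1/s}$. The earlier grids have $O(n_j)$ points in total, and the later ones lie in $[0,a_j]^d$. Thus $\mathcal N(\delta,\Omega)\asymp\delta^{-s}$.

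Apply Lemma 3 with $Tx=x/a_j$, $\delta=2^{-j-2}$, and $\mu$ uniform on $a_jZ_j$. It gives
$$\Lambda(n_j)\gg n_j^{-1}\,a_j^{2k}\,n_j^{-\frac{2k+1}d}=n_j^{-1-\frac{2k}s-\frac1d}.$$
The $n_j$ grow geometrically, so this bound extends to all $n$. The upper bound and Lemma 1 finish the proof. ∎

*Proof of Theorem 3(b).* By part (a) and Lemma 1, it suffices to construct $\Omega$ and one measure $\mu$ with
$$\sup_\pi\lambda_n(\mu,\pi)\gtrapprox n^{-1-2/d_\beta}.\tag{5}$$
If $\beta\ge\frac1{2k}$, take a flat $s$-dimensional cube with its uniform measure. Lemma 3 with $T$ the identity, $n\asymp\delta^{-s}$ and $\kappa\asymp1/n$ gives (5). From now on let $\beta<\frac1{2k}$, and assume first that $d\ge2s$.

*One wrinkle.* For $j\ge1$ put
$$n=2^{jsd},\qquad\eta=n^{-1/d},\qquad p=n^{1/d-1/s}.$$
Divide $[0,1]^s$ into cubes of side $\eta$. Divide each of these into $(\eta/p)^s=\eta^{-(d-2s)}$ cubes of side $p$, labelled bijectively by the points $z\in\{\eta,2\eta,\dots,1\}^{d-2s}$.

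Fix a smooth function $\zeta$ that equals $1$ on $[-\frac14,\frac14]^s$ and has compact support in $(-\frac12,\frac12)^s$. On the small cube with center $c$ and label $z$, define
$$G_j(c+pv)=\zeta(v)\,(v,z)\in\mathbb R^{d-s},\qquad v\in[-\tfrac12,\tfrac12]^s.$$

Divide $[-\frac14,\frac14]^s$ into cells of side $\eta$. Choose a large cube with center $c'$, a cell with center $v'$, and a label $z$. These choices determine a set of parameters $u$ of volume $(p\eta)^s=1/n$. On this set, $(u,G_j(u))$ lies within $\delta=\sqrt d\,\eta$ of $(c',v',z)$. The $2^{-s}n$ points $(c',v',z)$ are distinct and lie in a translate of $\eta\mathbb Z^d$. So we can select $n'\asymp n$ of them that are $4\delta$-separated.

*All scales on one manifold.* Choose disjoint cubes $q_j+l_j[0,1]^s\subset[0,1]^s$ with $l_j\asymp j^{-2}$. Define
$$F(q_j+l_ju)=a_jG_j(u),\qquad a_j=j^{-1}(l_jp)^{1+\beta},$$
where $p$ is the value belonging to $j$, and put $F=0$ elsewhere.

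The $j$th piece has first derivatives $O(j^{-1}(l_jp)^\beta)$ and second derivatives $O(j^{-1}(l_jp)^{\beta-1})$. Its $C^{1+\beta}$ norm is therefore $O(1/j)$. The pieces have disjoint supports, so $F\in C^{1+\beta}$.

Let $\Omega$ be the graph of $F$ and let $\mu$ be its normalized surface measure, which is comparable to Lebesgue measure on $[0,1]^s$. For large $j$, apply Lemma 3 with
$$T(x',x'')=\Big(\frac{x'-q_j}{l_j},\frac{x''}{a_j}\Big),\qquad a\asymp a_j,\qquad\kappa\asymp l_j^s/n.$$
Since $j\asymp\log n$ and $\vartheta=2k\beta$, we get
$$\sup_\pi\lambda_{n'}(\mu,\pi)\gtrapprox n^{-1}\,p^{2k(1+\beta)}\,\eta^{2k+1}=n^{-1-2/d_\beta}.$$
The values of $n$ grow geometrically, so (5) follows.

*The case $s<d<2s$.* Keep $n$, $\eta$ and $p$. Label all $p^{-s}=\eta^{-(d-s)}$ cubes of side $p$ by $z\in\{\eta,\dots,1\}^{d-s}$. The same formulas now define $G_j$ and $F$ with values in $\mathbb R^d$. Take $\Omega=F([0,1]^s)$, let $\mu$ be the image of Lebesgue measure, and put $Tx=x/a_j$. Each of the $2^{-s}n$ points $(v',z)$ again corresponds to parameters $u$ of volume $1/n$. Lemma 3 gives the same bound. ∎

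## 7 Conclusions and future research

The Minkowski dimension of the data determines the effective dimension of the Laplace kernel and of the standard ReLU kernels at initialization. It does not determine the rates of a network that learns its features. Those rates are governed by $d_*$, which can retain the ambient dimension on manifolds of any smoothness below $C^{1+\frac1{2k}}$.

Several questions remain open. For $d<2s$, we proved sharpness of (1) only among parametrized sets, and embedded manifolds of small codimension may obey a better bound. We have not computed $d_*$ for self-similar sets such as the Sierpiński carpet. Our constants and logarithmic factors depend on $d$, and our results concern ERM rather than a particular training algorithm.

# Supplementary Materials

## A Proofs for Section 4

We prove four estimates and then deduce Theorem 4. The class $\mathcal F$ is convex, symmetric and uniformly bounded, and $\theta\mapsto\phi_\theta$ is Lipschitz in the uniform norm.

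**Upper bound on the risk.** We show that, for all $m\ge1$ and $n\ge2$, ERM has expected excess risk
$$\ll\frac mn+V(m)\sqrt{\frac{\log n}n}=:\Delta.\tag{6}$$
Let $\mathcal G_r=\{g\in2\mathcal F:\|g\|^2_{L_2(\mu)}\le r\}$, and let $\epsilon_i$ be independent random signs. Put
$$\mathfrak R(r)=\mathbb E\sup_{g\in\mathcal G_r}\frac1n\sum_{i=1}^n\epsilon_ig(X_i).$$

Condition on the sample, with empirical measure $\mu_n$. Choose a subspace of $L_2(\mu_n)$ of dimension at most $m$ that lies within $V(m)$ of all neurons. Let $\Pi$ be the orthogonal projection onto it, and put $U=\sup_{g\in\mathcal G_r}\|g\|_{L_2(\mu_n)}$.

The component $\Pi g$ contributes at most $U\sqrt{m/n}$ to the conditional expectation. By convexity, the component $(I-\Pi)g$ contributes at most
$$2\,\mathbb E_\epsilon\sup_\theta\Big|\frac1n\sum_i\epsilon_i\,\big((I-\Pi)\phi_\theta\big)(X_i)\Big|\ll V(m)\sqrt{\frac{\log n}n}+\frac1n.$$
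Here we used a $1/n$-net of $\Theta$ and the maximal inequality for finitely many sub-Gaussian variables.

Symmetrization and contraction give $\mathbb EU^2\le r+C\mathfrak R(r)$. Thus
$$\mathfrak R(r)\le\sqrt{(r+C\mathfrak R(r))\,m/n}+C\Delta,$$
which implies $\mathfrak R(r)\ll\sqrt{rm/n}+\Delta$.

We use Corollary 5.3 of Bartlett, Bousquet and Mendelson (2005), specialized to the squared loss with bounded responses and a bounded convex class. It provides a constant $C_0$, depending only on the bounds, with the following property. Suppose $\Psi\ge C_0\mathfrak R$ is nondecreasing and $\Psi(r)/\sqrt r$ is nonincreasing. If $r\ge\Psi(r)$, then ERM has excess risk at most $C_0(r+x/n)$ with probability at least $1-e^{-x}$.

Take $\Psi(r)=C(\sqrt{rm/n}+\Delta)$, and let $r$ be a large multiple of $\Delta$. Integrating over $x$ gives (6).

**Lower bound on the risk.** Fix $\mu,\pi$ with $\lambda=\lambda_m(\mu,\pi)>0$. Let $g_1,\dots,g_m$ be the leading right singular vectors of $S$. The functions $e_i=\lambda_i^{-1/2}\int\phi_\theta g_i\,d\pi$ are orthonormal in $L_2(\mu)$. Since $\|g\|_{L_1(\pi)}\le\|g\|_{L_2(\pi)}$,
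$$f_z:=\sum_{i=1}^mz_ie_i\in\frac{\|z\|}{\sqrt\lambda}\,\mathcal F\qquad(z\in\mathbb R^m).\tag{7}$$

Take $z\in\{-\eta,\eta\}^m$ with $\eta^2=c\min\{\lambda/m,1/n\}$. For small $c$ we have $f_z\in\mathcal F$ and $|f_z|\le\frac12$. Let $X\sim\mu$, and let $Y\in\{-1,1\}$ have conditional mean $f_z(X)$. The excess risk of $\hat f$ is then $\|\hat f-f_z\|^2_{L_2(\mu)}$.

Sample laws whose parameters differ in one sign have Kullback–Leibler divergence $O(n\eta^2)$, which is at most $\frac12$ for small $c$. Bessel's inequality and Assouad's lemma (Tsybakov, 2009, Theorem 2.12) give
$$\mathcal R(n)\gg m\eta^2\gg\min\{\lambda_m(\mu,\pi),\,m/n\}.\tag{8}$$

**Upper bound on the approximation error.** We remove neurons in rounds, as in Matoušek (1996) and Siegel (2023), using a spectral partial coloring as in Larsen (2019).

Let $f=\sum_{i\le N}c_i\phi_{\theta_i}\in\mathcal F_N$ have $N\ge8$ nonzero coefficients, and put $q=\lfloor N/4\rfloor$. The $2q$ smallest coefficients, say $c_1,\dots,c_{2q}$, satisfy $|c_i|\le\frac1{2q}$. Let $\pi$ be uniform on the corresponding parameters. Give $\mathbb R^{2q}$ the normalized Euclidean norm, and define
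$$S'y=\sum_{i\le2q}c_iy_i\phi_{\theta_i}\in L_2(\mu).$$
Then $S'S'^*\preceq\mathrm O_{K_\pi,\mu}$.

Consider the vectors orthogonal to the first $q-1$ right singular vectors of $S'$ and to $(|c_i|)_{i\le 2q}$. They form a subspace of dimension at least $q$. An extreme point $y$ of its intersection with $[-1,1]^{2q}$ has at least $q$ coordinates equal to $\pm1$. After replacing $y$ by $-y$ if needed, at least $q/2$ of them equal $-1$.

Replace $c_i$ by $c_i(1+y_i)$ for $i\le2q$. This preserves $\sum_i|c_i|$ and removes at least $N/16$ neurons. It changes $f$ by at most $\sqrt{\Lambda(q)}$ in $L_2(\mu)$. Repeat until at most $m$ neurons remain. Finite networks are dense in $\mathcal F$, so for $m\ge8$,
$$\mathcal A(m)\le\sum_{j\ge0}\Lambda\Big(\Big\lfloor\frac m4\Big(\frac{16}{15}\Big)^j\Big\rfloor\Big)^{1/2}.\tag{9}$$

**Lower bound on the approximation error.** Discretizing the coefficients in $\ell_1$ and the parameters in $\Theta$ covers $\mathcal F_m$ by $(C/\varepsilon)^{(d+2)m}$ balls of radius $\varepsilon$.

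Let $\lambda=\lambda_n(\mu,\pi)>0$. By (7), $\mathcal F$ contains an $n$-dimensional Euclidean ball of radius $\sqrt\lambda$ in $L_2(\mu)$. Covering this ball at radius $\sqrt\lambda/2$ requires at least $2^n$ balls. Taking $\varepsilon=\sqrt\lambda/4$ gives
$$\mathcal A(m)\ge\tfrac14\sqrt\lambda\qquad\text{whenever }m\log(C/\lambda)\le cn.\tag{10}$$

*Proof of Theorem 4.* Let $\alpha>d_*$. Lemma 1 gives $V(m)\ll m^{-1/\alpha}$ and $\Lambda(m)\ll m^{-1-2/\alpha}$. Then (6) with $m=\lceil n^{\frac\alpha{2+2\alpha}}\rceil$ gives $\mathcal R(n)\lessapprox n^{-\frac{2+\alpha}{2+2\alpha}}$, and (9) gives $\mathcal A(m)\ll m^{-\frac12-\frac1\alpha}$.

Let $0<\alpha<d_*$. Then $\Lambda(N)>N^{-1-2/\alpha}$ for infinitely many $N$. Apply (8) with $m=N$ and $n=\lceil N^{2+2/\alpha}\rceil$. Apply (10) with $n=N$ and $m=\lfloor c'N/\log N\rfloor$, for a small constant $c'$. Letting $\alpha\to d_*$ proves both formulas for the exponents.

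If $W(n)\approx n^{-1/d_*}$, Lemma 1 gives $V(N)\approx N^{-1/d_*}$ and $\Lambda(N)\approx N^{-1-2/d_*}$ for all $N$. The same choices with $\alpha=d_*$ prove the remaining claims. ∎

## B Proof for Section 6

*Proof of Lemma 3.* We use the Radon representation of Sobolev functions, as in Mao, Siegel and Xu (2024). With $\chi$ from Section 5, put
$$f_z(y)=\sum_{i=1}^nz_i\,\chi\Big(\frac{\|y-y_i\|}{2\delta}\Big),\qquad z\in\mathbb R^n.$$
The bumps do not overlap, so $\|f_z\|^2_{H^j(\mathbb R^d)}\ll\delta^{d-2j}\|z\|^2$ for each integer $j\ge0$. Cauchy–Schwarz on the Fourier side extends this to half-integers.

Fourier inversion in polar coordinates gives
$$f_z(y)=\int_{\mathbb S^{d-1}}G_\omega(\omega^\top y)\,d\omega,\qquad G_\omega(t)=c_d\int_{\mathbb R}\widehat{f_z}(\xi\omega)\,|\xi|^{d-1}e^{i\xi t}\,d\xi.$$
By Plancherel's theorem,
$$\int_{\mathbb S^{d-1}}\|G_\omega\|^2_{H^{k+1}(\mathbb R)}\,d\omega\ll\|f_z\|^2_{H^{k+(d+1)/2}}\ll\delta^{-2k-1}\|z\|^2.$$

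Put $\tilde G_\omega(t)=\chi\big(\frac t{2\rho+2}\big)G_\omega(t)$. This function has compact support, so Taylor's formula reads
$$\tilde G_\omega(t)=\frac1{k!}\int\tilde G_\omega^{(k+1)}(b)\,\sigma(t-b)\,db.$$
Let $\nu$ be the uniform probability measure on $\mathbb S^{d-1}\times[-2\rho-2,2\rho+2]$. We obtain functions $g_z$, linear in $z$, with $\|g_z\|^2_{L_2(\nu)}\ll\delta^{-2k-1}\|z\|^2$ and
$$f_z(y)=\int\sigma(\omega^\top y-b)\,g_z(\omega,b)\,d\nu\qquad\text{for }\|y\|\le\rho+1.$$

Put $a'=a/(2\rho+3)$. The affine function $x\mapsto a'(\omega^\top Tx-b)$ has its parameter $\theta(\omega,b)$ in $\Theta$. Let $\pi$ be the law of this parameter under $\nu$. The operator $S''g=\int\phi_{\theta(\omega,b)}\,g\,d\nu$ from $L_2(\nu)$ to $L_2(\mu)$ satisfies $S''S''^*=\mathrm O_{K_\pi,\mu}$.

The sets $\{x:\|Tx-y_i\|\le\delta\}$ are disjoint, and $S''g_z=(a')^kz_i$ on the $i$th of them. Therefore
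$$\|S''g_z\|^2_{L_2(\mu)}\ge\kappa\,(a')^{2k}\|z\|^2\gg\kappa\,a^{2k}\delta^{2k+1}\|g_z\|^2_{L_2(\nu)}.$$
In particular, the functions $g_z$ form an $n$-dimensional space. The min–max principle gives the claim.

If $T$ is the identity, the radial projection of $\pi$ onto $\mathbb S^d$ has bounded density. By homogeneity of $\sigma$, the kernel $CK_{\pi_0}-K_\pi$ is then positive semidefinite. So $\pi$ may be replaced by $\pi_0$. ∎

## C Proofs for Section 2

*Proof of Theorem 1.* We cover $Q$ by random copies of $\Omega$, following the idea of Rogers (1957). All widths may be computed in the RKHS of the whole space, since projecting onto the closed span of the relevant sections does not increase the error.

Let $Z$ be a smallest $\varepsilon$-net of $(Q,\varrho)$, and put $N=|Z|$. There is a random symmetry $g$ of $K$ such that
$$\mathbb P[\varrho(gx,z)\le\varepsilon]\ge4^{-d}/N\qquad\text{for all }x,z\in Q.\tag{11}$$
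On the sphere, take a uniformly random orthogonal map. All $\varrho$-balls of radius $\varepsilon$ have the same measure, and $N$ of them cover $Q$.

For a ball $Q$, which we may center at the origin, translate by a uniform vector of $4Q$. For some $z_0\in Z$, the set $B=\{y\in Q:\varrho(y,z_0)\le\varepsilon\}$ has volume at least $\operatorname{vol}(Q)/N$. The event in (11) occurs whenever the translation vector lies in $B-z_0+z-x\subseteq4Q$. This proves (11).

Choose a maximal set $x_1,\dots,x_M\in\Omega$ with pairwise $\varrho$-distances greater than $2\varepsilon$. Then $M\ge\mathcal N(2\varepsilon,\Omega,\varrho)$. For fixed $z$, the events $\varrho(gx_i,z)\le\varepsilon$ are disjoint. So $z$ lies within $\varepsilon$ of $g\Omega$ with probability at least $q=4^{-d}M/N$.

Take $J=\lceil q^{-1}\log(eN)\rceil$ independent copies $g_1,\dots,g_J$. Since $Ne^{-qJ}<1$, some realization places every point of $Z$ within $\varepsilon$ of $\bigcup_jg_j\Omega$. Every point of $Q$ is then within $2\varepsilon$ of this union.

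Each $g_j\Omega$ has the same widths as $\Omega$. Adding the $J$ approximating subspaces gives $n_Q(3\varepsilon)\le J\,n_\Omega(\varepsilon)$. Hence
$$n_Q(3\varepsilon)\,\mathcal N(2\varepsilon,\Omega,\varrho)\le2\cdot4^d\,n_\Omega(\varepsilon)\,N\log(eN).$$
Take logarithms, divide by $\log(1/\varepsilon)$, and pass to the upper limit. One of the two terms on the left converges by assumption. We obtain $d_K(Q)+d_\varrho(\Omega)\le d_K(\Omega)+d_\varrho(Q)$. ∎

*Proof that $d_{K_{\pi_0}}\le2d_M/(2k+1)$.* Let $x_0$ belong to a smallest Euclidean $\delta$-net of $\Omega$, and let $\|x-x_0\|\le\delta$. In $L_2(\pi_0)$, approximate $\theta\mapsto\phi_\theta(x)$ by
$$\theta\mapsto\ell_\theta(x)^k\,\mathbf 1[\ell_\theta(x_0)>0].$$
For fixed $x_0$, these approximants lie in a space of bounded dimension. The error is at most $\delta^k$. It vanishes unless $|\ell_\theta(x_0)|\le\delta$, an event of $\pi_0$-probability $O(\delta)$. Hence $w_{K_{\pi_0}}(C\mathcal N(\delta,\Omega))\ll\delta^{k+1/2}$, which gives the claim. ∎

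*Proof of Theorem 2(c).* Let $d=1$. Let $\mu$ be uniform on $n\ge\mathcal N(4\delta,\Omega)$ points of $\Omega$ that are $4\delta$-separated, and form $f_z$ as in Appendix B. Then
$$f_z(y)=\frac1{k!}\int f_z^{(k+1)}(b)\,\sigma(y-b)\,db,$$
and the integrand is supported on a union of intervals of total length $4n\delta$.

Let $\pi$ be the law of $c\,(1,-b)$, where $b$ is uniform on these intervals and the constant $c$ places the parameter in $\Theta$. Then $f_z=Sg_z$, where $g_z$ is linear in $z$ and
$$\|g_z\|^2_{L_2(\pi)}\ll n\delta\cdot\delta^{-2k-1}\|z\|^2.$$
Since $\|f_z\|^2_{L_2(\mu)}=\|z\|^2/n$, the min–max principle gives $\Lambda(n)\gg\delta^{2k}/n^2$.

Along a sequence $\delta\to0$ we have $n\ge\delta^{-d_M+o(1)}$. Lemma 1 then yields $1/d_*\le k/d_M+\frac12$, which matches Theorem 2(a). ∎
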